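# High order SUMT path following with local bounds independent of the complementarity margin

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study extrapolations along the trajectory of the Sequential Unconstrained Minimization Technique (SUMT), with a logarithmic barrier for inequalities and a quadratic loss for equalities. Taylor predictors that use one factorization $k$ times have limiting order $\frac{k+1}{2}$ in primal form and $k+1$ in primal-dual form. The onset of these orders depends on the complementarity margin. On a family of regular one-variable problems, both predictors need $\Omega(\log\frac1\varepsilon)$ iterations to bring the trajectory parameter down to $\varepsilon$.**

**We give a layered Shamanskii extrapolation whose local analysis does not involve the margin. We assume Lipschitz Hessians, independent active gradients and the strong second order sufficient condition, but neither convexity nor strict complementarity. The method needs a bound on the regularity constants and a starting point near the trajectory, and it uses a primal-dual acceptance test. On the given program and all its small perturbations, it has order $k+1$ with one factorization and $k$ solves, except at $O(m_0)$ iterations, where $m_0$ counts the nearly degenerate constraints. Hence $O(m_0)+\lceil\ln\ln\frac1\varepsilon/\ln(k+1)\rceil$ factorizations suffice, however small the margin is. For $k\ge2$, a strictly feasible variant has uniform order $\frac{k+1}{2}$.**

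## I. Introduction

The subject of this paper is the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0, \tag{1}$$

with $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$.

Extrapolation along the trajectory of penalized minimizers goes back to Fiacco and McCormick [6], and its first order form was analyzed by Dussault [3]. In [4], Dussault showed that a Taylor predictor of order $k\ge2$ needs one factorization, asymptotically needs no corrector, and has limiting order $\frac{k+1}{2}$. Heeman and Forsgren [8], extending [7], obtained every order below $k+1$ for a primal-dual predictor. Both theorems assume independent active gradients, second order sufficiency and strict complementarity.

High orders are also known without strict complementarity. See [14] for linear complementarity problems and [10] for semidefinite programs, the latter under a predictor regularity condition.

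All these orders are asymptotic statements about one fixed problem. When a constraint is nearly degenerate, so that its multiplier and its slack are both small, the fast regime can start arbitrarily late. Section VI shows that this really happens for the predictors of [4] and [8].

Our main result, Theorem 3.1, removes this dependence. Near a solution with independent active gradients that satisfies the strong second order condition, we obtain order $k+1$ with a region of convergence and constants that do not depend on the margins. A bounded number of iterations may fail to have this order. The bound is proportional to the number of nearly degenerate constraints, and it depends neither on their margins nor on the target accuracy. The theorem covers every problem satisfying the hypotheses of [4] or [8]. Its acceptance test is primal-dual, and is weaker than the gradient test of [4].

Several ingredients come from earlier work.

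- Reusing a factorization is due to Shamanskii [13]. Wright and Zhang [16] used it in interior methods.
- Sorting indices into layers, and charging slow iterations to changes of layer, is the idea of Vavasis and Ye [15] for linear programs.
- Separate treatment of degenerate indices appears in Mizuno [9], and their detection through error bounds in [5].
- Newton's method for generalized equations converges uniformly under our hypotheses [2], [12]. Each of its steps, however, solves an inequality constrained quadratic program, whereas ours solve linear systems only.

We know of no earlier path following result for (1) whose high order is uniform in the margin.

Section II fixes the setting. Section III states the method and the theorem, which is proved in Section IV. Section V treats inexact solves. Section VI gives the lower bound, and a counterexample to the primal Shamanskii estimate of [4].

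## II. SUMT trajectories

Unless indicated, $\|\cdot\|$ is the maximum norm or the operator norm it induces. Arithmetic is exact.

### A. Barrier and quadratic loss

The sub-problems minimize

$$\phi(x,\rho)=f(x)-\rho\sum_i\ln(-g_i(x))+\frac1{2\rho}\|h(x)\|_2^2 .$$

Let $p=(x,z,y,s)$ collect the variables, the two multiplier vectors and the slacks, and put

$$E(p,\rho)=\begin{pmatrix}\nabla f(x)+\nabla h(x)^Tz+\nabla g(x)^Ty\\ h(x)-\rho z\\ g(x)+s\end{pmatrix}.$$

The equation $\nabla_x\phi(x,\rho)=0$ is equivalent to

$$E(p,\rho)=0,\qquad y_is_i=\rho,\qquad y>0,\ s>0. \tag{2}$$

A KKT point $p^*$ is a zero of $\Psi(p)=\big(E(p,0),\ \min(y,s)\big)$, where the minimum is taken componentwise. The *margin* of constraint $i$ is $\delta_i=y_i^*+s_i^*=\max(y_i^*,s_i^*)$. Strict complementarity means that every $\delta_i$ is positive.

### B. A regularity constant that ignores the margins

Let $A(p)=\partial_pE(p,0)$. For $\alpha\in[0,1]^m$ define

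$$(M_\alpha p)_i=\alpha_iy_i+(1-\alpha_i)s_i,\qquad K(p,\alpha)=\begin{pmatrix}A(p)\\ M_\alpha\end{pmatrix}.$$

*Definition 2.1:* Let $p^*$ be a KKT point and $\Gamma\ge1$. Call $\alpha\in[0,1]^m$ *admissible* if $\alpha_i=0$ whenever $y_i^*\ge1/\Gamma$, and $\alpha_i=1$ whenever $s_i^*\ge1/\Gamma$. The point $p^*$ is *$\Gamma$-regular* if

1) on the ball $\|p-p^*\|\le1/\Gamma$, the map $A$ is $\Gamma$-Lipschitz and $\|y\|,\|z\|\le\Gamma$;
2) $\|K(p^*,\alpha)^{-1}\|\le\Gamma$ for every admissible $\alpha$.

The property persists when $\Gamma$ is increased. We write

$$m_0=\#\{i:0<\delta_i<1/\Gamma\},\qquad \mathcal B=\Big\{p:\|p-p^*\|\le\tfrac1{4\Gamma^2}\Big\}.$$

### C. Basic properties

*Lemma 2.2:* Let $p^*$ be $\Gamma$-regular, $p,p'\in\mathcal B$ and $0\le\rho\le\frac1{4\Gamma}$.

a) For admissible $\alpha$,
$$\|p'-p\|\le2\Gamma\,\big\|\big(E(p',\rho)-E(p,\rho),\ M_\alpha(p'-p)\big)\big\| .$$

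b) $\|p-p^*\|\le2\Gamma\max\{\|E(p,\rho)\|+\Gamma\rho,\ \|\min(y,s)\|\}$.

c) If $R$ is continuous on $\mathcal B$ and $\max\|R\|<\frac1{8\Gamma^3}$, then $\Psi(p)=R(p)$ has a solution in $\mathcal B$, and it satisfies $\|p-p^*\|\le2\Gamma\max\|R\|$.

*Proof:* On $\mathcal B$, the Jacobian of $E(\cdot,\rho)$ differs from $A(p^*)$ by at most $\frac1{4\Gamma}+\rho\le\frac1{2\Gamma}$. Integrating along the segment and applying $K(p^*,\alpha)^{-1}$ gives a).

Integration along the same segment gives $\min(y',s')-\min(y,s)=M_\alpha(p'-p)$ for some $\alpha\in[0,1]^m$. If $y_i^*\ge1/\Gamma$, then $y_i>s_i$ throughout $\mathcal B$, and symmetrically if $s_i^*\ge 1/\Gamma$. So $\alpha$ can be taken admissible. Now a) with $p'=p^*$ and $\|E(p^*,\rho)\|\le\Gamma\rho$ gives b).

The same argument with $\rho=0$ gives $\|p'-p\|\le2\Gamma\|\Psi(p')-\Psi(p)\|$. By invariance of domain, $\Psi(\mathcal B)$ contains the open ball of radius $\frac1{8\Gamma^3}$ about $0$. Brouwer's theorem applied to $\Psi^{-1}\circ R$ proves c). ■

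In particular, (2) has a solution in $\mathcal B$ whenever $0<\sqrt\rho<\frac1{8\Gamma^3}$. To see this, apply c) with first block $(0,\rho z,0)$ and with last components

$$R_i=\tfrac12\Big(\sqrt{(y_i-s_i)^2+4\rho}-|y_i-s_i|\Big)\in(0,\sqrt\rho\,].$$

The next statement is a form of Robinson's strong regularity theorem [12]. It shows that a single $\Gamma$ serves a whole neighborhood of problems.

*Proposition 2.3:* Let $p^\circ$ be a KKT point of a program whose data have Lipschitz Hessians on a ball $U$ centered at $x^\circ$. Assume that the active constraint gradients are independent. Assume also that the Hessian $W$ of the Lagrangian is positive definite on

$$\{u:\nabla h(x^\circ)u=0,\ \ \nabla g_i(x^\circ)u=0\text{ whenever }y_i^\circ>0\}.$$

For each $\beta$ there are $\Gamma$ and $\eta>0$ with the following property. Every program whose data have $\beta$-Lipschitz Hessians on $U$, and lie within $\eta$ of the given data in $C^2(U)$, has a $\Gamma$-regular KKT point near $p^\circ$. Its $m_0$ is at most the number of indices with $y_i^\circ=s_i^\circ=0$.

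*Proof:* Let $\alpha\in[0,1]^m$ have $\alpha_i=0$ when $y^\circ_i>0$ and $\alpha_i=1$ when $s_i^\circ>0$. Suppose that $K(p^\circ,\alpha)(u,u_z,u_y,u_s)=0$. Then $\nabla h\,u=0$ and $u_s=-\nabla g\,u$. The last block gives $u_y^Tu_s\le0$, and $(u_s)_i=0$ when $y_i^\circ>0$. Multiplying the first block by $u^T$ yields $u^TWu=u_y^Tu_s\le0$. Hence $u=0$ and $u_s=0$. Since $(u_y)_i=0$ for inactive constraints, independence gives $u_y=0$ and $u_z=0$.

By compactness of the set of such $\alpha$, the point $p^\circ$ is $\Gamma^\circ$-regular for some $\Gamma^\circ$. We take $1/\Gamma^\circ$ below all its positive margins and below the radius of $U$.

Write the perturbed KKT system as $\Psi^\circ(p)=\Psi^\circ(p)-\Psi(p)$. Lemma 2.2 c) gives a solution with $\|p^*-p^\circ\|=O(\eta)$. Fix $\Gamma\ge2\Gamma^\circ$ so large that condition 1) holds for all the perturbed programs once $\eta$ is small. Then reduce $\eta$ until $\|p^*-p^\circ\|<1/\Gamma$ and the matrices $K$ differ by at most $\frac1{2\Gamma^\circ}$. The admissible vectors for $p^*$ are exactly those considered above. Condition 2) and the bound on $m_0$ follow. ■

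Under strict complementarity, the second order condition above is the ordinary one. So the hypotheses of [4] and [8] give $\Gamma$-regularity with $m_0=0$, for a $\Gamma$ that depends on the margin. Near a degenerate $p^\circ$, one $\Gamma$ covers problems whose margins are arbitrarily small.

## III. Layered Shamanskii extrapolations

### A. Acceptance test

We use the parameter $t=\sqrt\rho$. Fix $\gamma\in\{1,2\}$ and an integer $k\ge\gamma$, and put $\kappa=(k+1)/\gamma$. The constants, which we have not tried to optimize, are

$$\theta=\frac1{100\Gamma^2},\quad L=\frac{8\Gamma}\theta,\quad D=18\Gamma^3,\quad \Lambda=\frac{2D^2}\theta,\quad \tau_0=1-\frac\theta{4L}.$$

We only use values $t\le\frac1{4\Lambda}$, for which

$$Dt\le\theta,\qquad 12\Gamma t\le\frac1{4\Gamma^2},\qquad (L+4\Gamma)t<\frac1\Gamma. \tag{3}$$

A point is accepted for the parameter $t$ if it belongs to

$$\mathcal V(t)=\big\{p:\ y>0,\ s>0,\ \|E(p,t^2)\|\le\theta t^\gamma,\ |y_is_i-t^2|\le\theta t^2\text{ for all }i\big\}.$$

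For example, a strictly feasible $x$ with $\|\nabla_x\phi(x,t^2)\|\le\theta t^2$ gives such a point, with $s=-g(x)$, $y_i=t^2/s_i$ and $z=h(x)/t^2$.

### B. The extrapolation

Given $p\in\mathcal V(t)$, split the inequalities into three layers:

$$B=\{i:y_i>Lt\},\qquad N=\{i:s_i>Lt\},\qquad T=\text{the remaining indices}.$$

The sets $B$ and $N$ are disjoint because $y_is_i\le2t^2$. For a target $t^+=\tau t$ with $0<\tau\le1$, define

$$(\alpha_i,b_i)=\begin{cases}\big(0,\ (t^+)^2/y_i\big)& i\in B,\\[2pt] \big(1,\ (t^+)^2/s_i\big)& i\in N,\\[2pt] \Big(\dfrac{s_i}{y_i+s_i},\ \tau\dfrac{t^2+y_is_i}{y_i+s_i}\Big)& i\in T,\end{cases}$$

$$G(w)=\big(E(w,(t^+)^2),\ M_\alpha w-b\big).$$

On $T$, the equation $M_\alpha w=b$ linearizes complementarity at the scaled pair $(\tau y_i,\tau s_i)$ rather than at the current pair. The matrix $K=K(p,\alpha)$ does not depend on $t^+$. The extrapolate is $P(t^+)=w_k$, where

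$$w_0=p,\qquad K(w_{j+1}-w_j)=-G(w_j),\quad j=0,\dots,k-1. \tag{4}$$

### C. The algorithm

One iteration from $(p,t)$ proceeds as follows.

1) Form the layers and factorize $K$.

2) Put $e=\min\big\{t,\ 2L\max(t^\gamma,\|\min(y,s)\|)\big\}$. Define $\bar t$ by $\Lambda\bar t=(\Lambda e)^\kappa$, and compute $\bar p=P(\bar t)$. If $\bar p\in\mathcal V(\bar t)$, move to $(\bar p,\bar t)$.

3) Otherwise, call the iteration *exceptional*. Put
$$\chi=\bar t+\max_{i\in T}\max(|\bar y_i|,|\bar s_i|),\qquad t^+=\min\{3\Gamma\chi/\theta,\ \tau_0t\},$$
and move to $(P(t^+),t^+)$.

Each iteration uses one Hessian evaluation and one factorization. It performs $k$ solves, or $2k$ if it is exceptional. The right hand sides involve first derivatives only.

*Theorem 3.1:* Let $p^*$ be $\Gamma$-regular, $\gamma\in\{1,2\}$, $k\ge\gamma$ and $\kappa=(k+1)/\gamma$. Start from $0<t\le\frac1{4\Lambda}$ and $p\in\mathcal B\cap\mathcal V(t)$. There is an absolute constant $C$ such that the following hold.

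a) All iterations are well defined. Every iterate satisfies $p\in\mathcal V(t)$ and $\|p-p^*\|\le4\Gamma t$, and $t^+\le\tau_0t$. If $\gamma=2$, every iterate also has $g(x)<0$.

b) At most $C\,m_0\Gamma^5\ln(2\Gamma)$ iterations are exceptional. All the others satisfy
$$\Lambda^2\rho^+\le(\Lambda^2\rho)^{\kappa}.$$

c) For $0<\varepsilon<\frac13$, the value $\rho\le\varepsilon$ is reached with at most
$$C\,m_0\Gamma^5\ln(2\Gamma)+\left\lceil\frac{\ln\ln(1/\varepsilon)}{\ln\kappa}\right\rceil$$
factorizations.

d) If $\gamma=2$ and strict complementarity holds, then asymptotically $\rho^+=O(\rho^{k+1})$.

Only the constant in d) depends on the margins. By Proposition 2.3, statements a) to c) hold with the same constants for all small perturbations of a degenerate problem.

With $\gamma=1$ the uniform order is $k+1$. The slacks stay positive, but $g(x)\le0$ may be violated by $\theta t$. With $\gamma=2$ the iterates are strictly feasible and their residuals are $O(\rho)$, as in [8]. The order $\frac{k+1}2$ of [4] then holds uniformly, and the order $k+1$ is attained on each strictly complementary problem.

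## IV. Proof of the theorem

Throughout this section, fix $t\le\frac1{4\Lambda}$ and $p\in\mathcal B\cap\mathcal V(t)$. Put $\delta_T=\max_{i\in T}\delta_i$, with $\delta_T=0$ if $T$ is empty. Statements about $B$ have symmetric counterparts for $N$, which we omit.

### A. The layers and the Shamanskii steps

We have $\min(y_i,s_i)\le\sqrt{y_is_i}\le2t$. Lemma 2.2 b) and (3) therefore give

$$\|p-p^*\|\le4\Gamma t. \tag{5}$$

If $i\in B$, then $y_i^*>(L-4\Gamma)t>0$. Hence $s_i^*=0$, and also $s_i\le2t/L$. If $i\in T$, then $\delta_i\le(L+4\Gamma)t$, so that

$$\delta_T\le2Lt,\qquad\delta_T<1/\Gamma. \tag{6}$$

An index with $y_i^*\ge1/\Gamma$ lies in $B$ by (3) and (5), so $\alpha$ is admissible. Since $\|K-K(p^*,\alpha)\|\le4\Gamma^2t\le\frac1{2\Gamma}$, we get $\|K^{-1}\|\le2\Gamma$. Lemma 2.2 a) reads

$$\|w-w'\|\le2\Gamma\|G(w)-G(w')\|\qquad(w,w'\in\mathcal B). \tag{7}$$

From $y_i+s_i\ge2\sqrt{1-\theta}\,t$ we obtain $0<b_i\le2t^+$ on $T$. On $B$ we have $0<b_i\le t^+/L$. Finally, $e\le t$, $\Lambda t\le\frac14$ and $\kappa\ge\frac32$ give $\bar t\le t/2$.

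*Lemma 4.1:* For $0<t^+\le t$, the point $w=P(t^+)$ lies in $\mathcal B$ and satisfies

$$\|w-p\|\le8\Gamma t,\qquad M_\alpha w=b,\qquad\|G(w)\|\le\theta\,\bar t^{\,\gamma}.$$

*Proof:* We first check that $\|G(p)\|\le2e$. The first block has norm at most $\theta t^\gamma+\Gamma t^2$, which is at most $2e$. The entries of $M_\alpha p$ and of $b$ lie in $[0,2t]$, and this settles the case $e=t$.

If $T$ contains an index $i$, then $\min(y_i,s_i)\ge t/(2L)$, so $e=t$. Thus $e<t$ forces $T=\emptyset$. In that case, for $i\in B$, both $s_i$ and $b_i$ lie in $[0,2s_i]$, and $2s_i=2\min(y_i,s_i)\le e$.

Suppose now that $\|G(w_i)\|\le2e(De)^i$ for $i\le j$. Since $De\le\frac12$ and $\|K^{-1}\|\le2\Gamma$, the points $w_0,\dots,w_{j+1}$ are within $8\Gamma e$ of $p$. They lie in $\mathcal B$ by (3) and (5). On the segment from $w_j$ to $w_{j+1}$, using $t^2\le e$,

$$\|G'-K\|\le8\Gamma^2e+t^2\le9\Gamma^2e .$$

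By (4),

$$\|G(w_{j+1})\|\le9\Gamma^2e\,\|w_{j+1}-w_j\|\le De\,\|G(w_j)\| .$$

By induction, $\|G(w_k)\|\le2D^ke^{k+1}$. We have $\bar t^{\,\gamma}=\Lambda^{k+1-\gamma}e^{k+1}$. Moreover $\Lambda^{k+1-\gamma}\ge2D^k/\theta$, because $k+1-\gamma\ge\max(1,k/2)$. This proves the residual bound. The last block of $G$ is affine with Jacobian $M_\alpha$, so it vanishes from $w_1$ on. ■

### B. When an extrapolate is accepted

*Lemma 4.2:* Let $\bar t\le t^+=\tau t\le t$, and suppose that

$$(1-\tau)\,\delta_T\le\theta t^+. \tag{8}$$

Then $p^+=P(t^+)$ belongs to $\mathcal V(t^+)$.

*Proof:* Lemma 4.1 gives the required bound on $E$. It remains to check positivity and the products $y_i^+s_i^+$.

For $i\in B$ we have $s_i^+=(t^+)^2/y_i>0$, and

$$\left|\frac{y_i^+s_i^+}{(t^+)^2}-1\right|=\frac{|y_i^+-y_i|}{y_i}\le\frac{8\Gamma}L=\theta .$$

For $T$, we compare $p^+$ with the scaled point $q=p^*+\tau(p-p^*)$, and begin by bounding $G(q)$. Taylor expansion at $p^*$ and (5) give

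$$\|E(q,0)-\tau E(p,0)\|\le\Gamma\tau\|p-p^*\|^2\le16\Gamma^3\tau t^2 .$$

Changing the second argument of $E$ by $\rho$ changes its value by at most $\Gamma\rho$. Therefore

$$\|E(q,(t^+)^2)\|\le\tau\big(\theta t+2\Gamma t^2+16\Gamma^3t^2\big)\le t^+(\theta+Dt)\le2\theta t^+ .$$

For $i\in B$, both $(M_\alpha q)_i=\tau s_i$ and $b_i$ lie in $[0,2t^+/L]$, and $1/L\le\theta$. For $i\in T$,

$$(M_\alpha q-b)_i=(1-\tau)(M_\alpha p^*)_i+\tau\,\frac{y_is_i-t^2}{y_i+s_i}.$$

Each of these two terms is at most $\theta t^+$ in absolute value, by (8) and $y_i+s_i\ge t$. Hence $\|G(q)\|\le2\theta t^+$. Since $\|G(p^+)\|\le\theta t^+$, inequality (7) yields

$$\|p^+-q\|\le6\Gamma\theta t^+ .$$

Fix $i\in T$. Together with (8), the last bound shows that $|y_i^+-\tau y_i|$ and $|s_i^+-\tau s_i|$ are at most $7\Gamma\theta t^+$. Write

$$y_i^+=\tau y_i(1+\xi),\qquad s_i^+=\tau s_i(1+\zeta),\qquad\pi=y_is_i/t^2 .$$

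The equation $(M_\alpha p^+)_i=b_i$ says that $\xi+\zeta=1/\pi-1$. Consequently

$$|\xi+\zeta|\le2\theta,\qquad\frac{y_i^+s_i^+}{(t^+)^2}=1+\pi\xi\zeta .$$

By symmetry assume $y_i\ge s_i$, so that $y_i\ge0.99\,t$. Then $|\xi|\le8\Gamma\theta$, and hence $|\zeta|\le10\Gamma\theta$. Both are at most $\frac1{10}$, which gives positivity. Finally, $|\pi\xi\zeta|\le81\Gamma^2\theta^2\le\theta$. ■

### C. What a rejected extrapolate reveals

A rejected point $\bar p$ still measures the largest margin in $T$, up to a constant factor.

*Lemma 4.3:* If $\bar p\notin\mathcal V(\bar t)$, then $\delta_T>\theta\bar t$ and

$$\frac{\delta_T}{3\Gamma}\le\chi\le\frac{8\Gamma\delta_T}\theta .$$

*Proof:* The first claim is the contrapositive of Lemma 4.2. In particular, $T$ is not empty.

Take $G$ with target $\bar t$. Then $\|G(p^*)\|\le\delta_T+2\bar t$ and $\|G(\bar p)\|\le\bar t$. By (7), $\|\bar p-p^*\|\le2\Gamma(\delta_T+3\bar t)$. Thus

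$$\chi\le\bar t+\delta_T+2\Gamma(\delta_T+3\bar t)\le3\Gamma\delta_T+7\Gamma\bar t\le8\Gamma\delta_T/\theta .$$

For the lower bound we apply Lemma 2.2 b) to $\bar p$. We have $\|E(\bar p,\bar t^2)\|+\Gamma\bar t^2\le\bar t$. For $i\in B$, we have $0<\bar s_i\le\bar t$ and $\bar y_i\ge y_i-8\Gamma t>0$. For $i\in T$, we have $|\min(\bar y_i,\bar s_i)|\le\chi$. Therefore $\|\bar p-p^*\|\le2\Gamma\chi$, and $\delta_T\le\chi+2\Gamma\chi\le3\Gamma\chi$. ■

### D. Counting the iterations

*Proof of Theorem 3.1:* a) If step 2 accepts, then $\bar p\in\mathcal B\cap\mathcal V(\bar t)$ and $\bar t\le t/2\le\tau_0t$.

In step 3, both candidates for $t^+$ are at least $\bar t$. If $t^+=3\Gamma\chi/\theta$, then (8) holds by Lemma 4.3. If $t^+=\tau_0t$, then (6) gives $(1-\tau_0)\delta_T\le\theta t/2\le\theta t^+$. In both cases, Lemmas 4.1 and 4.2 put the new point in $\mathcal B\cap\mathcal V(t^+)$. Induction and (5) give the first claims.

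If $\gamma=2$, then $s_i\ge(1-\theta)t^2/\Gamma>\theta t^2\ge|g_i(x)+s_i|$. Hence $g_i(x)<0$.

b) Charge each exceptional iteration to an index $i\in T$ with $\delta_i=\delta_T$. By Lemma 4.3 and (6), $0<\delta_i<1/\Gamma$, so only $m_0$ indices can be charged. An iteration charged to $i$ satisfies

$$t\ge\frac{\delta_i}{2L},\qquad t^+\le\frac{3\Gamma\chi}\theta\le\frac{24\Gamma^2}{\theta^2}\,\delta_i .$$

Suppose that $r\ge2$ iterations are charged to $i$. After the first of them, $t\le24\Gamma^2\delta_i/\theta^2$. Every later iteration multiplies $t$ by at most $\tau_0$. At the start of the last one, therefore,

$$\frac{\delta_i}{2L}\le\tau_0^{\,r-2}\,\frac{24\Gamma^2}{\theta^2}\,\delta_i .$$

The margin cancels, and

$$r\le2+\frac{4L}\theta\ln\frac{48L\Gamma^2}{\theta^2}\le C\,\Gamma^5\ln(2\Gamma).$$

Every other iteration has $\Lambda t^+=(\Lambda e)^\kappa\le(\Lambda t)^\kappa$.

c) Initially $\Lambda t\le\frac14$, and $t$ never increases. After $j$ non-exceptional iterations, $\rho\le16^{-\kappa^j}$. This is at most $\varepsilon$ once $\kappa^j\ge\ln(1/\varepsilon)$.

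d) By (5), $\min(y_i,s_i)\le2t^2/(\delta_i-4\Gamma t)$ for small $t$. Thus $e=O(t^2)$ and $\bar t=O(t^{k+1})$. By b), step 2 eventually always accepts. ■

## V. Inexact versions

The linear systems may be solved approximately, as in inexact Newton methods [1]. The last $m$ equations of (4) only serve to eliminate one variable each, and we keep them exact.

*Theorem 5.1:* Let $p^*$ be $\Gamma$-regular, $\gamma\in\{1,2\}$, $0<c\le1$ and $\kappa=(1+kc)/\gamma>1$. In (4), allow a residual of norm at most $t^c\|G(w_j)\|$ in all but the last $m$ equations. In step 2, use $e=t$. There are $\Lambda$ and $t_*>0$, depending only on $\Gamma,k,c,\gamma$, such that statements a) to c) of Theorem 3.1 hold for every start with $0<t\le t_*$ and $p\in\mathcal B\cap\mathcal V(t)$.

*Proof:* Take $t_*$ so small that (3) holds and $(1+2D)t^c\le\frac13$. In the induction of Lemma 4.1 we now have

$$\|w_{j+1}-w_j\|\le\tfrac83\Gamma\|G(w_j)\|,\qquad\|G(w_{j+1})\|\le(1+2D)t^c\|G(w_j)\| .$$

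The total displacement is still at most $\frac83\Gamma\cdot2t\cdot\frac32=8\Gamma t$. Moreover $\|G(w_k)\|\le2(1+2D)^kt^{1+kc}$. This is at most $\theta\bar t^{\,\gamma}=\theta\Lambda^{1+kc-\gamma}t^{1+kc}$ when $\Lambda\ge1$ is large enough. Reduce $t_*$ so that $\Lambda t\le\frac14$ and $\bar t\le t/2$. The conclusions of Lemma 4.1 then hold, and the rest of the proof of a) to c) uses nothing else about the solves. ■

With $\gamma=k=1$, any $c>0$ gives the uniform order $1+c$ outside the exceptional iterations.

## VI. A one-variable illustration

Consider, for $0<\delta\le1$, the program

$$\min\ \tfrac12(x+\delta)^2\quad\text{subject to}\quad -x\le0. \tag{9}$$

Its solution is $x^*=0$, with multiplier $\delta$. It satisfies all the hypotheses of [4] and [8].

Here $A$ is constant. The system $K(u_x,u_y,u_s)=(r_1,r_2,r_3)$ has the solution

$$u_x=r_3+\alpha r_1-(1-\alpha)r_2,\qquad u_y=u_x-r_1,\qquad u_s=u_x+r_2 .$$

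So (9) is $3$-regular for every $\delta$, with $m_0\le1$. Theorem 3.1 bounds the number of iterations by $O(1)+\ln\ln(1/\varepsilon)/\ln\kappa$, uniformly in $\delta$.

### A. Taylor predictors are not uniform

We consider two schemes in which every iteration is a single Taylor predictor of order $k$ and every iterate has $x>0$.

- The primal scheme of [4], with the test $|x+\delta-\rho/x|\le\rho$.
- The primal-dual scheme of [8], with the test $\|(x+\delta-y,\ xy-\rho)\|\le\rho/2$.

Since $E$ is affine for (9), the points produced by our algorithm pass the second test too. The mechanism below is the one behind the linear convergence of Newton steps on degenerate problems [11].

*Proposition 6.1:* For each $k$ there are $c_k\in(0,1)$ and $\bar\rho_k>0$ with the following property. If $\varepsilon\le\rho\le\bar\rho_k$ and $0<\delta\le\varepsilon/2$, then every step of either scheme from an accepted point to an accepted point has $\rho^+\ge c_k\rho$. Hence reaching $\varepsilon$ from $\rho_0\le\bar\rho_k$ takes at least $\ln(\rho_0/\varepsilon)/\ln(1/c_k)$ iterations.

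*Proof:* Let

$$X(\sigma,r)=\tfrac12\Big(r-\delta+\sqrt{(r-\delta)^2+4\sigma}\Big).$$

In both schemes the current point is $x=X(\sigma,r)$, where $r$ is the dual residual. In the first scheme $\sigma=\rho$, and in the second $\sigma=xy$. In both, $\sigma\in[\rho/2,3\rho/2]$ and $|r|,\delta\le\sigma$. The predictor $\hat x$ is the degree $k$ Taylor polynomial of $X$ at $(\sigma,r)$, evaluated at $(\rho^+,0)$. We may assume $\rho^+\le\sigma$, since otherwise $\rho^+\ge\rho/2$.

We have $X(\sigma',r')=\sqrt\sigma\,Y\big(\sigma'/\sigma,(r'-\delta)/\sqrt\sigma\big)$, where $Y(a,v)=\frac12(v+\sqrt{v^2+4a})$ is smooth near $(1,0)$. Therefore

$$\hat x/\sqrt\sigma=S_k(\rho^+/\sigma)+O(\sqrt\sigma),$$

where $S_k$ is the degree $k$ Taylor polynomial of $\sqrt a$ at $1$, and the implied constant depends only on $k$.

Now $\sqrt a=1-\sum_{j\ge1}\beta_j(1-a)^j$ with $\beta_j>0$ and $\sum_j\beta_j=1$. So $0<S_k(0)\le S_k(a)\le1$ on $[0,1]$. For small $\bar\rho_k$ it follows that $\frac12S_k(0)\sqrt\sigma\le\hat x\le1$.

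The first test implies $\hat x^2\le\rho^+(1+\hat x)$. The second implies $\hat x^2\le\rho^+(3+\hat x)/2$. In both cases

$$\rho^+\ge\hat x^2/2\ge S_k(0)^2\rho/16 .\qquad ■$$

### B. Shamanskii steps on the primal Hessian

Section VI of [4] proposes to reuse the primal Hessian, through

$$x_{j+1}=x_j-\nabla_{xx}^2\phi(x_0,\rho)^{-1}\nabla_x\phi(x_j,\rho^+).$$

Corollary 6.2 there states that $\nabla_x\phi(x_2,\rho^+)=O(\rho^3/\rho^+)$, and an extension to further steps is conjectured. As written, this estimate fails, which is one reason for working with (4).

*Proposition 6.2:* In (9), take $\delta=1$, $x_0$ on the trajectory, and $\rho^+=\rho^a$ with $1<a<\frac32$. As $\rho\to0$,

$$\nabla_x\phi(x_2,\rho^+)=-\rho^{3-2a}(1+o(1)).$$

This is neither $O(\rho^3/\rho^+)$ nor $O(\rho^+)$.

*Proof:* We have $\rho=x_0(1+x_0)$, and the Hessian equals $(1+2x_0)/x_0$. Thus

$$x_1=\frac{x_0^2+\rho^+}{1+2x_0}=\rho^++\rho^2(1+o(1)).$$

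Since $\nabla_x\phi(x,\rho^+)=x+(x-\rho^+)/x$, the gradient at $x_1$ is $\rho^{2-a}(1+o(1))$. Hence $x_2=\rho^+-\rho^{3-a}(1+o(1))$. Substituting $x_2$ in the same formula gives the result. ■

## VII. Conclusion and future work

At a $\Gamma$-regular solution, the high order of one-factorization extrapolation can be made independent of the complementarity margins. Each nearly degenerate constraint costs a bounded number of extra iterations, and exactly degenerate ones cost none. Table I summarizes the comparison.

TABLE I
ORDERS AND WORST CASE ITERATION COUNTS FOR FIXED $\Gamma$ AND ARBITRARY MARGINS

| variant | order on a fixed strictly complementary problem | iterations to reach $\rho\le\varepsilon$ |
|---|---|---|
| primal Taylor predictor only [4] | limiting $\frac{k+1}2$ | $\Omega(\ln\frac1\varepsilon)$ |
| primal-dual Taylor predictor only [8] | limiting $k+1$ | $\Omega(\ln\frac1\varepsilon)$ |
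| layered, $\gamma=1$ | $k+1$ | $O(m_0)+\lceil\ln\ln\frac1\varepsilon/\ln(k+1)\rceil$ |
| layered, $\gamma=2$, $k\ge2$ (strictly feasible) | $k+1$ | $O(m_0)+\lceil\ln\ln\frac1\varepsilon/\ln\frac{k+1}2\rceil$ |

The analysis is local, requires an upper bound on $\Gamma$, and has pessimistic constants. We have not tested the method numerically. We do not know whether the term linear in $m_0$ is necessary, or whether a bound of the same form holds under the primal test $\|\nabla_x\phi\|\le\rho$ of [4].
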